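# Distribution-Free Distance Metric Learning from Noisy Tags with Bounded Distortion

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Retrieval-based image tagging learns a Mahalanobis metric from user tags and then labels a new image from its nearest neighbors. We show that this scheme admits an end-to-end polynomial-time guarantee. We assume that some metric of Frobenius norm at most $B$ and doubling dimension at most $r$ agrees, up to a constant factor, with the distance between *expected* tag vectors. Features are bounded, and the tags of an image are conditionally independent. The image distribution and the distortion of each pair are otherwise arbitrary.

With two tags per image, we learn a metric with constant distortion and additive error $\varepsilon$, on all but a fraction $\beta$ of pairs, in time $(B/\varepsilon)^{O(r)}\beta^{-O(1)}$. With a number of tags proportional to $r$, the time falls to $(B/\beta)^{O(1)}\varepsilon^{-O(r)}$. Both bounds omit a fixed polynomial in the feature and vocabulary dimensions. For $r\ge3$, tagging from a separate database of $n$ images then has squared error $O(n^{-2/(r+2)})$. Conversely, for large $r$, small $\varepsilon$ and a small constant $c$, statistical query algorithms given $cr$ tags per image need complexity $(B/\varepsilon)^{\Omega(r)}$ to tag with error $\varepsilon$.

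**Categories and Subject Descriptors:** I.2.6 [Artificial Intelligence]: Learning

**General Terms:** Algorithms, Theory

**Keywords:** Distance metric learning, noisy side information, nearest neighbors, doubling dimension, statistical queries

## 1. INTRODUCTION

Social images come with tags, and tags say something about the similarity of any two images. Wu, Hoi, Zhao and He [20] used this implicit side information to learn a Mahalanobis metric for nearest neighbor tagging. Their objective adds a hinge loss to a graph Laplacian term weighted by tag similarity.

Their analysis concerns the minimization of this objective. It leaves open whether noisy tags lead, in reasonable time, to a metric that retrieves the right neighbors. The survey [2] likewise lists the connection between a learned metric and its nearest neighbor performance as an open problem.

Existing recovery guarantees assume that the mean label is one fixed function of Mahalanobis distances [1, 14]. Tags generally violate this assumption. When expected tags depend nonlinearly on the features, two pairs at the same Mahalanobis distance can have different tag distances.

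In this paper we assume only that the two distances agree up to a constant factor, which may vary adversarially from pair to pair. For bounded features and a target metric of bounded norm and doubling dimension $r$, the key contributions are:

1. An algorithm that learns the metric from two conditionally independent tags per image, in polynomial time for each fixed $r$ (Theorem 1).
2. An algorithm that uses $O(r)$ such tags per image, whose dependence on the norm has an exponent independent of $r$ (Theorem 1). Its main step is a reweighted hinge-plus-Laplacian objective.
3. A tagging guarantee at the $r$-dimensional rate in the database size, for $r\ge3$ (Theorem 2).
4. Statistical query lower bounds. In that model, order $r$ tags are needed to remove $r$ from the exponent of the norm (Theorem 3), and the problem is superpolynomially hard if the two images of a pair need not be independent (Theorem 4).

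Section 2 gives the model. Section 3 presents the algorithms and their analysis. Section 4 proves the lower bounds, Section 5 reviews related work, and Section 6 concludes.

## 2. LEARNING METRICS FROM NOISY SIDE INFORMATION

### 2.1 Overview of the Model

Images are drawn from an unknown distribution $\mu$ on a subset $\mathcal X$ of the unit ball of $\mathbb R^d$. Fix $a\ge2$ and $D\ge1$. For $M\succeq0$, put
$$d_M(x,x')=(x-x')^\top M(x-x'),\qquad \rho_M=d_M^{1/a}.$$
Each $\rho_M$ satisfies the triangle inequality, and $a=2$ gives the usual Mahalanobis distance. The target is $\rho=\rho_{M^*}$, where $M^*\succeq0$ is unknown, $\|M^*\|_F\le B$ and $B\ge1$.

A training example consists of two independent images $x,x'\sim\mu$ and one or more *judgments* $Y_i\in[-1,1]$ of their dissimilarity. Given the pair, the judgments are independent and have a common mean. We make two assumptions.

**(A1) Bounded distortion.** For some unknown offset $y_0\in[-1,1]$ and all $x,x'\in\mathcal X$,
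$$\rho(x,x')^2/D^2\ \le\ \mathbb E[Y_i\mid x,x']-y_0\ \le\ \rho(x,x')^2\ \le\ 1 .$$

**(A2) Intrinsic dimension.** Every ball of $(\mathcal X,\rho)$ can be covered by at most $2^r$ balls of half its radius, where $r\ge1$.

Assumption (A2) always holds with $r=O(a\cdot\operatorname{rank}M^*)$, but it also allows $M^*$ to have full rank. It does not require the raw features to have low intrinsic dimension.

We call $M\succeq0$ **$(\varepsilon,\beta)$-accurate** if
$$\Pr_{x,x'}\big[\rho/D-\varepsilon\le\rho_M\le D\rho+\varepsilon\big]\ge1-\beta .$$

The learner knows $a,D,B,r$. Throughout, $C$ denotes constants that depend only on $a$ and $D$. Running times count real arithmetic operations, with eigendecomposition available at polynomial cost.

### 2.2 Open Research Challenges

The model poses three difficulties. First, the noise does not shrink for nearby images, so one judgment says little about close neighbors. Second, there is no link function to fit. Third, retrieval from $n$ images can be spoiled by errors on a fraction $1/n$ of pairs, so constant average distortion is not enough. We need polynomial dependence on $1/\beta$.

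## 3. MULTISCALE DISTANCE METRIC LEARNING

### 3.1 Overview

We divide the images into small groups, average the judgments between groups, and fit a metric to the averages. To find one small group, we repeatedly halve the spread of a larger one. Each halving keeps a fraction $2^{-Cr}$ of the mass. This fraction is independent of $B$, $d$ and the current scale, which is why the total cost is polynomial.

A *cell* is a function $w:\mathcal X\to[0,1]$. Its mass is $|w|=\mathbb E_\mu w$, its distribution is $\nu_w=w\mu/|w|$, and its *spread* of order $q$ is
$$S_q(w)=\big(\mathbb E_{\nu_w\times\nu_w}\,\rho^q\big)^{1/q}.$$
Labelled pairs from a product of two cells are obtained by rejection sampling.

### 3.2 Generation of Side Information

Suppose that an image $x$ has tag vectors $t_1,t_2,\dots$ in the unit ball of $\mathbb R^m$, independent given $x$ and with common mean $\eta(x)$. A tag vector may encode one word, or one user's normalized list of words. For tags, the distortion assumption is

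**(A3)** $\quad\rho(x,x')/D\le\tfrac12\|\eta(x)-\eta(x')\|\le\rho(x,x')\le1$ for all $x,x'\in\mathcal X$.

For two images define
$$Y_i=\tfrac14\langle t_{2i-1}-t'_{2i-1},\ t_{2i}-t'_{2i}\rangle. \tag{1}$$
These judgments are conditionally independent with mean $\frac14\|\eta(x)-\eta(x')\|^2$. Thus (A3) implies (A1), and every two tags per image give one judgment per pair.

If $\|\eta\|$ is constant, one tag per image already gives a valid judgment, namely $-\langle t,t'\rangle/2$.

The algorithm searches over guesses $y$ for the offset. For $y\le y_0$, write $\Delta=\mathbb E[Y_i-y\mid x,x']$ and $\iota=\sqrt{y_0-y}$. Then
$$\iota^2+\rho^2/D^2\le\Delta\le\iota^2+\rho^2. \tag{2}$$

### 3.3 Formulation

Set $\theta=1/(600D^2)$ and $\lambda=(\theta/2)^a/D^2$. Let $k$ be the least even integer with $k\ge r$ and
$$\tfrac14(\sqrt\lambda/8)^r(1-\lambda/2)^k\ge3\theta^{-a}(1-\lambda)^k. \tag{3}$$
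Then $k\le Cr$. Put
$$L=\lceil a(k+1)/2\rceil,\qquad p=2L,\qquad \kappa=2^{-k-1}.$$
The *many-judgment mode* uses $L$ judgments per pair and sets $q=p$. The *one-judgment mode* uses a single judgment and sets $q=2$.

Fix a cell $w$ and a scale $s$. In Sections 3.3.1–3.3.3, expectations are over pairs from $\nu_w\times\nu_w$.

#### 3.3.1 Shrinking a cell with many judgments

Let $W=(1-\Delta/(2s)^2)^k$ and $V=(\Delta/(4\theta s)^2)^L$. Over $M\succeq0$ with $\|M\|_F\le B/(2\theta s)^a$, minimize
$$J_1(M)=\mathbb E[W\,d_M]+\mathbb E[V\,(1-d_M)_+]. \tag{4}$$
As in [20], this is a Laplacian term plus a hinge term. It is convex because $W,V\ge0$. Both weights have unbiased estimates: replace the occurrences of $\Delta$ in the product by distinct $Y_i-y$. From the solution, define $\psi=(1-d_M)_+$.

#### 3.3.2 Shrinking a cell with one judgment

Powers of $\Delta$ are no longer observable, so we move the polynomial to the visual side. Let
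$$\Phi(x,x')=\big(1,(x-x')(x-x')^\top\big)^{\otimes k},\qquad P=\langle A,\Phi\rangle .$$
Over $\|A\|\le(1+B^2/(2s)^{2a})^{k/2}$, minimize the convex function
$$J_2(A)=\mathbb E(1-P)_++\mathbb E[\Delta P_+]/(2\theta s)^2. \tag{5}$$
From the solution, define $\psi=\min\{P_+,1\}$.

In either mode, the procedure $\mathrm{Shrink}(w,s)$ solves its program to within $\kappa/2$. It then draws an *anchor* $x_0\sim\nu_w$ and returns the cell $w(\cdot)\psi(x_0,\cdot)$.

#### 3.3.3 Trimming a cell

Program (5) needs a bound on $S_p$ but yields only a bound on $S_2$. The procedure $\mathrm{Trim}(w,s)$ restores the higher moment. Put
$$j=k+1,\qquad v(x)=\big((x,1)/\sqrt2\big)^{\otimes j},\qquad \gamma=\frac{s^2}{6D^2}\Big(\frac{s^a}{4B}\Big)^j .$$
Start with $\omega\equiv1$ and repeat the following, at most $1+2s^2/\gamma$ times.

1. Estimate $T=\mathbb E[\omega(x)(Y_1-y-4s^2)\,v(x)v(x)^\top]$ by a sample mean $\hat T$, to within $\gamma$ in Frobenius norm. Let $\hat T_+$ be the positive semidefinite part of $\hat T$.
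2. If $\|\hat T_+\|_F\le2\gamma$, stop. Otherwise multiply $\omega(x)$ by $1-v(x)^\top\hat T_+v(x)/\|\hat T_+\|_F$, which lies in $[0,1]$.

Return the cell $w\omega$.

#### 3.3.4 Fitting one metric

Put $\varepsilon'=\varepsilon/(9D)$ and $\zeta=\beta\varepsilon'^a/9$. Suppose we have cells $w_1,w_2,\dots$ with residual $w_0=1-\sum_{i\ge1}w_i\ge0$. Give each image $x$ a random index $I$, with $\Pr[I=i\mid x]=w_i(x)$.

For $i,i'\ge1$, estimate $\mathbb E_{\nu_{w_i}\times\nu_{w_{i'}}}\Delta$ to within $\varepsilon'^2$. Clip the estimate to $[0,1]$ and call its square root $g_{ii'}$. For a random pair with indices $I,I'$, put $g=g_{II'}$, or $g=0$ if either index is zero. Over $M\succeq0$ with $\|M\|_F\le B$, minimize the convex function
$$J_3(M)=\mathbb E\,\operatorname{dist}\Big(d_M,\ \big[(g-4\varepsilon')_+^a,\ D^a(g+4\varepsilon')^a\big]\Big), \tag{6}$$
where the pair is drawn from $\mu\times\mu$.

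### 3.4 Algorithm

Let $\xi$ be the largest integer power of two with $32D^2\xi\le\varepsilon'\zeta^{1/p}$. Put $\pi=\xi^{k+4}$ and $\mu_0=\pi\zeta/2$.

> **Algorithm 1: Multiscale distance metric learning.**
>
> For $y=-1,\ -1+\lambda\xi^2,\ -1+2\lambda\xi^2,\dots$ up to $1$, discard all cells, set $w_0\equiv1$, and repeat steps 1–4 at most $1+\lceil400/(\pi\mu_0)\rceil$ times.
>
> 1. **Stop.** Estimate $|w_0|$ to within $\zeta/4$. If the estimate is at most $3\zeta/4$, solve (6) to within $\zeta$, output the solution and halt.
> 2. **Attempt.** Set $w=w_0$. For $s=1,\frac12,\dots,2\xi$, replace $w$ by $\mathrm{Shrink}(w,s)$ in the many-judgment mode, or by $\mathrm{Shrink}(\mathrm{Trim}(w,s),16Ds)$ in the one-judgment mode.
> 3. **Test.** Estimate $|w|$ and then $\mathbb E_{\nu_w\times\nu_w}\Delta^{q/2}$. Use enough samples to accept whenever $|w|\ge\mu_0$ and $\mathbb E\Delta^{q/2}\le(2\xi^2)^{q/2}$, and to reject whenever $|w|<\mu_0/2$ or $\mathbb E\Delta^{q/2}>(4\xi^2)^{q/2}$.
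> 4. **Store.** If $w$ is accepted, store it and subtract it from $w_0$. In the one-judgment mode, first replace it by $\mathrm{Trim}(w,2D\xi)$.

The convex programs are solved by projected stochastic gradient descent, using the following standard bound [18]. Suppose the closed convex feasible set contains $0$ and lies in the ball of radius $R$ about it, and unbiased subgradients have norm at most $G$. Then the average of $N$ iterates with step size $R/(G\sqrt N)$ has expected suboptimality at most $RG/\sqrt N$. By Markov's inequality, we can choose $N$ so that each program reaches its required accuracy with probability $0.99$.

Each rejection-sampling call has a cap on its number of trials, and an attempt that reaches the cap is abandoned. We choose sample sizes and caps so that, with probability $0.99$ over the whole run, every estimate has its stated accuracy and no call on cells of mass at least $\mu_0/4$ reaches its cap. Hoeffding's inequality, including its dimension-free form for bounded vectors, shows that this union bound costs only logarithmic factors.

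We analyze an idealized run in which these failures are replaced by valid outcomes. It agrees with the actual run with probability at least $0.99$.

### 3.5 Convergence Analysis

Throughout this section $y\le y_0$, so (2) holds. For $b\in\{2,a\}$, call a function $Z$ of pairs a *proxy of order $b$* at scale $s$ if
$$\rho^b/D^2\le Z\le\rho^b+(\sqrt\lambda s)^b .$$
Thus $d_{M^*}$ is a proxy of order $a$. If $\iota\le\sqrt\lambda s$, then $\Delta$ is a proxy of order $2$.

The first lemma shows that a polynomial of degree $k$ in any proxy concentrates on close pairs. It serves both modes, with the two proxies exchanged.

**Lemma 1.** *Let $S_p(w)\le s$. Let $Z,Z'$ be proxies of orders $b,b'$ at scale $s$, and put $W=(1-Z/(2s)^b)^k$. Then, under $\nu_w\times\nu_w$,*
$$\mathbb E\big[\min\{W,1\}-WZ'/(2\theta s)^{b'}\big]\ge2\kappa .$$

**Proof.** Since $S_2(w)\le s$, some $x_c\in\mathcal X$ has $\mathbb E\rho(x,x_c)^2\le s^2$. The ball of radius $2s$ about $x_c$ has probability at least $3/4$. By (A2), it splits into at most $(8/\sqrt\lambda)^r$ parts of diameter at most $\sqrt\lambda s$. Cauchy–Schwarz gives
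$$\Pr[\rho\le\sqrt\lambda s]\ge\tfrac12(\sqrt\lambda/8)^r .$$

Write $U=Z/(2s)^b$, and note that $\sqrt\lambda\le\theta$. If $\rho\le\theta s$, then $0\le U\le1$ and $Z'/(2\theta s)^{b'}\le1/2$. The integrand is then at least $W/2\ge0$. If moreover $\rho\le\sqrt\lambda s$, then $U\le\lambda/2$. So pairs with $\rho\le\theta s$ contribute at least the left side of (3).

If $\rho>\theta s$, then
$$\lambda\le U\le\tfrac12(\rho/s)^b,\qquad Z'/(2\theta s)^{b'}\le\theta^{-a}(\rho/s)^{b'} .$$
Hence $W\le(1-\lambda)^k+2^{-k}(\rho/s)^{bk}$. Since $bk+b'\le p$, these pairs contribute at least
$$-\theta^{-a}\big((1-\lambda)^k+2^{-k}\big)\ge-2\theta^{-a}(1-\lambda)^k .$$
By (3), the total is at least $\theta^{-a}(1-\lambda)^k\ge2^{-k}$. □

**Lemma 2.** *Let $S_p(w)\le s$ and $\iota\le\sqrt\lambda s$. In either mode, with probability at least $\kappa/5$, $\mathrm{Shrink}(w,s)$ returns a cell $w'\le w$ with $|w'|\ge\kappa|w|/4$ and $S_q(w')\le18D\theta s$.*

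**Proof.** Put $\sigma=6D\theta s$. We first show that a solution of accuracy $\kappa/2$ satisfies
$$\mathbb E\psi\ge\kappa,\qquad \mathbb E[\psi\rho^q]\le\sigma^q\,\mathbb E\psi . \tag{7}$$

*Many judgments.* Consider the feasible point $M^\circ=M^*/(2\theta s)^a$. Its hinge term vanishes unless $\rho<2\theta s$. On such pairs $\Delta\le5\theta^2s^2$, so $V\le3^{-L}\le\kappa/2$. Lemma 1 with $(Z,Z')=(\Delta,d_{M^*})$ now gives $\mathbb EW-J_1(M^\circ)\ge3\kappa/2$. The computed $M$ therefore satisfies
$$\mathbb E[\psi(W-V)]\ge\mathbb EW-J_1(M)\ge\kappa .$$

Let $U=\Delta/(2s)^2$. If $U\le2$ then $W\le1$. Otherwise $W\le U^L=(2\theta)^{2L}V\le V/2$. Hence $\mathbb E\psi-\frac12\mathbb E[\psi V]\ge\kappa$. This gives $\mathbb E\psi\ge\kappa$ and, by (2),
$$\mathbb E[\psi\rho^p]\le2(4D\theta s)^p\,\mathbb E\psi\le\sigma^p\,\mathbb E\psi .$$

*One judgment.* The feasible point $A^\circ=(1,-M^*/(2s)^a)^{\otimes k}$ represents the polynomial $(1-d_{M^*}/(2s)^a)^k$. Lemma 1 with $(Z,Z')=(d_{M^*},\Delta)$ gives $1-J_2(A^\circ)\ge2\kappa$. For the computed $A$ we have $\min\{P,1\}\le\psi\le P_+$, so
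$$\mathbb E\psi-\mathbb E[\psi\Delta]/(2\theta s)^2\ge1-J_2(A)\ge\kappa .$$
Together with (2), this gives (7).

*The anchor.* Put $F(x_0)=\mathbb E_x\psi(x_0,x)$ and $H(x_0)=\mathbb E_x[\psi(x_0,x)\rho(x_0,x)^q]$. By (7), anchors with $H>2\sigma^qF$ contribute at most half of $\mathbb EF$. Anchors with $F<\kappa/4$ contribute at most $\kappa/4$. Since $F\le1$ and $\mathbb EF\ge\kappa$, the remaining anchors have probability at least $\kappa/4$.

Each remaining anchor gives $|w'|\ge\kappa|w|/4$. The triangle inequality through $x_0$ gives $S_q(w')\le2\cdot2^{1/q}\sigma\le3\sigma$. The program is solved with probability $0.99$, and $0.99\,\kappa/4\ge\kappa/5$. □

The next lemma turns a second moment into a high moment while using only one judgment per pair.

**Lemma 3.** *Let $S_2(w)\le s$ and $\iota\le s$. If its estimates are accurate, $\mathrm{Trim}(w,s)$ returns a cell $w'\le w$ with $|w'|\ge|w|/2$ and $S_p(w')\le16Ds$.*

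**Proof.** All expectations are under $\nu_w$. Let $f(x)=\mathbb E_{x'}\Delta(x,x')\ge0$, and consider the potential $\Psi=\mathbb E[\omega(f-4s^2)]$. Initially $\Psi\le-2s^2$, by (2). Each update decreases $\Psi$ by
$$\langle T,\hat T_+\rangle/\|\hat T_+\|_F\ \ge\ \|\hat T_+\|_F-\gamma\ \ge\ \gamma .$$
At all times $\Psi\ge-4s^2\,\mathbb E\omega\ge-4s^2$. So the stopping test is met after at most $2s^2/\gamma$ updates, and $\mathbb E\omega\ge1/2$. At that point, $\langle T,H\rangle\le3\gamma\|H\|_F$ for every $H\succeq0$.

Choose $x_c\in\mathcal X$ with $\mathbb E\rho(x,x_c)^2\le s^2$, and put $u(x)=\rho(x,x_c)/s$. Let $E$ be the matrix that maps $(x,1)$ to $x-x_c$, so $\|E\|_{\rm op}^2\le2$. Then $u^{aj}=v^\top Hv$ for
$$H=(2E^\top M^*E/s^a)^{\otimes j}\succeq0,\qquad \|H\|_F\le(4B/s^a)^j .$$
Consequently $\mathbb E[\omega u^{aj}(f-4s^2)]\le s^2/(2D^2)$.

The triangle inequality and (2) give $f\ge s^2(u^2/2-1)/D^2$. Thus $f-4s^2\ge s^2(u^2-10D^2)/(2D^2)$, and
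$$\mathbb E[\omega u^{aj}(u^2-10D^2)]\le1 .$$
Put $p'=aj+2\ge p$. Considering $u\ge5D$ and $u<5D$ separately shows that
$$10D^2u^{aj}\le\tfrac12u^{p'}+\tfrac12(5D)^{p'} .$$
It follows that $\mathbb E[\omega u^{p'}]/\mathbb E\omega\le2(5D)^{p'}+4\le(8D)^{p'}$. The triangle inequality through $x_c$ gives $S_p(w')\le S_{p'}(w')\le16Ds$. □

**Lemma 4.** *With probability at least $0.99$, the idealized run reaches program (6) at some $y\le y_0$. In that case $|w_0|\le\zeta$, $\iota\le2\xi$, and every stored cell has $S_p\le32D^2\xi$ and mass at least $\mu_0/4$.*

**Proof.** Consider any $y\le y_0$. By (2), acceptance of $w$ in step 3 implies $\iota\le2\xi$ and $S_q(w)\le2D\xi$. Lemma 3 then applies in step 4. This proves the assertions about stored cells, and shows that at most $4/\mu_0$ are stored. Stopping implies $|w_0|\le\zeta$, so at least one cell has been accepted by then.

It remains to show that the run stops no later than the largest grid point $y\le y_0$. At that point $\iota\le\sqrt\lambda\,\xi$.

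An attempt starts with mass at least $\zeta/2$ and spread at most $1$. We have $18D\theta\cdot16D\le1/2$. So Lemmas 2 and 3 show that a stage starting from $S_q\le s$ has probability at least $\kappa/8$ of reaching $S_q\le s/2$ while keeping a fraction $\kappa/8$ of the mass.

There are $\log_2(1/\xi)$ stages, and $(\kappa/8)^{\log_2(1/\xi)}=\pi$. Thus, conditionally on the past, each attempt has probability at least $\pi$ of ending with $|w|\ge\mu_0$ and $S_q(w)\le\xi$. By (2) and Minkowski's inequality, such a cell is accepted.

The expected number of attempts before stopping is therefore at most $4/(\pi\mu_0)$. Markov's inequality completes the proof. □

We can now prove the main result.

**Theorem 1.** *Assume (A1) and (A2), and let $0<\varepsilon,\beta\le1/2$. With probability at least $0.9$, Algorithm 1 outputs an $(\varepsilon,\beta)$-accurate matrix $M\succeq0$ with $\|M\|_F\le B$. The number of training pairs is at most*

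- *$(B/\varepsilon)^{Cr}\beta^{-C}$ with one judgment per pair;*
- *$(B/\beta)^{C}\varepsilon^{-Cr}$ with $L\le Cr$ judgments per pair, where $L$ is defined in Section 3.3.*

*The running time obeys the same bounds multiplied by a fixed polynomial in $d$.*

**Proof.** *Accuracy.* Assume the conclusion of Lemma 4. Call $(x,I)$ *typical* if $I\ne0$ and $\mathbb E_{z\sim\nu_{w_I}}\rho(x,z)^2\le\varepsilon'^2$. Given $I=i$, the image $x$ has law $\nu_{w_i}$. By Jensen's and Markov's inequalities, the probability of being atypical is at most
$$\zeta+(32D^2\xi/\varepsilon')^p\le2\zeta .$$

Let $R_{ii'}$ be the root mean square of $\rho$ between cells $i$ and $i'$. By (2) and $\iota\le\varepsilon'$,
$$R_{ii'}/D-\varepsilon'\le g_{ii'}\le R_{ii'}+2\varepsilon' .$$
If both images of a pair are typical, Minkowski's inequality gives $|\rho-R_{II'}|\le2\varepsilon'$. Hence
$$\rho/D-3\varepsilon'\le g\le\rho+4\varepsilon' . \tag{8}$$

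So $M^*$ has loss zero in (6) on typical pairs, and its loss is at most $1$ elsewhere. Thus $J_3(M^*)\le4\zeta$, and with probability $0.99$ the output has $J_3(M)\le5\zeta$.

Except with probability $4\zeta+5\zeta/\varepsilon'^a\le\beta$, a random pair is typical and has loss at most $\varepsilon'^a$ under $M$. For such a pair, subadditivity of the $a$-th root gives
$$g-5\varepsilon'\le\rho_M\le D(g+4\varepsilon')+\varepsilon' .$$
With (8), this yields $\rho/D-\varepsilon\le\rho_M\le D\rho+\varepsilon$. The total failure probability of the run is at most $0.03$.

*Cost.* All scales lie in $[\xi,16D]$. The numbers of offsets, attempts and cells, and the sampling caps, are polynomial in $\xi^{-k}$ and $1/\zeta$, up to logarithmic factors. The same holds for the sample sizes in steps 1 and 3 and for the $g_{ii'}$.

Program (4) has radius at most $B\xi^{-C}$ and subgradient estimates of norm at most $\xi^{-Ck}$. Program (6) has radius $B$ and subgradients of norm at most $4$. For program (5) and Trim, the radius, the subgradient norms and $1/\gamma$ are at most $(B/\xi)^{Ck}$. None of these quantities depends on $d$.

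Tensor features are never expanded. Each iterate of (5) is a combination of sampled feature vectors, and $\hat T$ acts on the span of sampled feature vectors. Both are handled through Gram matrices. Cells are evaluated in order of creation, each from the earlier ones and its own stored factors.

Finally, $k\le p$ gives $\xi^{-k}\le(C/\varepsilon)^k/\zeta$, and $1/\zeta\le C\varepsilon^{-a}/\beta$. The stated bounds follow. □

### 3.6 Tagging Images with Optimized Metrics

Take a database of $n$ independent images with one tag vector each, independent of the training data. For a query $x\sim\mu$, let $\hat\eta(x)$ average the tags of its $K=\lceil n^{2/(r+2)}\rceil$ nearest neighbors under $d_M$, with ties broken by index.

**Theorem 2.** *Assume (A2) and (A3), with conditionally independent tags, $r\ge3$ and $n\ge2^r$. With probability at least $0.9$, one can learn a matrix $M$ for which*
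$$\mathbb E\|\hat\eta(x)-\eta(x)\|^2\le Cn^{-2/(r+2)},$$
*where the expectation is over the query and the database. Training uses $B^{Cr}n^C$ images with two tags each, or $(Bn)^C$ images with $2L\le Cr$ tags each. The training time obeys the same bounds multiplied by a fixed polynomial in $d$ and $m$.*

**Proof.** Apply Theorem 1 to the judgments (1), with $\varepsilon=\frac12n^{-1/(r+2)}$ and $\beta=1/(2n^2)$. Except with probability $n\beta$, the accuracy inequalities hold for all $n$ pairs formed by the query and a database image.

Let $R_K$ be the $K$-th smallest $\rho$-distance from the query to the database. On the event above, every retrieved image has $\rho_M\le DR_K+\varepsilon$, and hence $\rho\le D^2R_K+2D\varepsilon$. Separating variance and bias gives
$$\mathbb E\|\hat\eta-\eta\|^2\le1/K+4\,\mathbb E(D^2R_K+2D\varepsilon)^2+4n\beta .$$

For $u\le1$, partition $\mathcal X$ into at most $(4/u)^r$ sets of diameter at most $u$. If $R_K>u$, the set containing the query holds at most $K$ of the $n+1$ points. By exchangeability, $\Pr[R_K>u]\le(4/u)^rK/n$. Integrating, and using $r\ge3$, gives $\mathbb ER_K^2\le48(K/n)^{2/r}$. Substitution finishes the proof. □

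This is the classical nearest neighbor rate in dimension $r$ [10], which one would obtain if $M^*$ were known. The rate is in the database size; the training set is polynomially larger.

## 4. LOWER BOUNDS

A *$b$-wise statistical query (SQ) algorithm* adaptively chooses functions $\phi$ of $b$ independent labelled examples, with $|\phi|\le1$. It receives their expectations to within a tolerance $\tau$. The case $b=1$ is Kearns's model [17], and $b=3$ allows approximate gradients of bounded triplet objectives. If the algorithm makes $Q$ queries, we call $Q/\tau^2$ its *complexity*. We may assume $b\ge2$.

These are bounds for this class of algorithms only. As with parities, our hard instances have algebraic structure that other algorithms may exploit. Algorithm 1 itself draws anchors in addition to estimating expectations.

Auxiliary letters from Section 3 are reused below with new meanings.

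### 4.1 A Hidden Code

Fix $D>1$. Choose $0<\delta\le1/10$ so that $\Gamma=(1+\delta)/(1-\delta)$ satisfies $\Gamma^2\le D$. For a large integer $k$, put $\ell=\lceil4k/\delta^2\rceil$ and $g=\lfloor c'k\rfloor$, where $c'>0$ is small and depends only on $\delta$.

There are $2\ell$ linear forms on $\mathbb F_2^k$ whose signs define maps $z,h:\mathbb F_2^k\to\{\pm1\}^\ell$ with two properties.

- For $u\ne u'$, let $f_z$ and $f_h$ be the fractions of coordinates where $z(u),z(u')$ and $h(u),h(u')$ differ. Both lie in $[(1-\delta)/2,(1+\delta)/2]$.
- For uniform $u$, any $2g$ of the $2\ell$ signs are independent and uniform.

Indeed, for random forms the first property fails with probability at most $4\cdot2^ke^{-\ell\delta^2/2}$. The second fails with probability at most $2^{-k}(e\ell/g)^{2g}$. For small $c'$, both bounds tend to zero as $k$ grows.

Let $d=\ell N$, and let the secret be $\sigma\in[N]^\ell$. To generate an image, draw $u$ uniformly and fill an $\ell\times N$ array with independent uniform signs. Overwrite each entry $(i,\sigma_i)$ with $z_i(u)$, and divide the array by $\sqrt d$.

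The label will be a randomized function of at most $g$ bits of $h(u)$, at positions chosen independently of $u$. Write $\mathbb E_\sigma$ for expectation under this law. Write $\mathbb E_0$ for the null law, in which the array is uniform and the label is independent of it, with the same marginal as before.

**Lemma 5.** *Suppose that for every $\sigma$, a $b$-wise SQ algorithm outputs, with probability at least $2/3$, a function $\phi$ of $b$ examples with $|\phi|\le1$ and $|\mathbb E_\sigma\phi-\mathbb E_0\phi|\ge\tau_1$. Then*
$$Q/\tau^2+1/\tau_1^2\ \ge\ \tfrac23\,4^{-b\ell}N^g .$$

The proof is in the Appendix.

### 4.2 The Number of Tags

**Theorem 3.** *Fix $a\ge2$ and $D>1$. There is $c>0$ such that the following holds for every sufficiently large integer $r$, every $b$, every $B\ge1$, every $\beta\le2^{-r-3}$ and every $\varepsilon\le\varepsilon_0(a,D,r,b)$.*

*There is a family of instances satisfying (A2) and (A3), with $\lfloor cr\rfloor$ conditionally independent tags per image and $d=O_{a,D,r}(B\varepsilon^{-a})$, on which a $b$-wise SQ algorithm needs complexity at least $(B/\varepsilon)^{cr}$ to output either of the following with probability $2/3$:*

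- *an $(\varepsilon,\beta)$-accurate matrix;*
- *any predictor $f$ with $\mathbb E\|f(x)-\eta(x)\|^2\le\varepsilon^2$.*

**Proof.** Take $k=r$ and $c=c'/2$. For large $r$ we have $g\ge cr\ge5$. Put
$$\Lambda=4D\varepsilon,\qquad \alpha^2=\frac{4\ell\Lambda^2}{1+\delta},\qquad N=\Big\lfloor\frac{B}{\sqrt\ell\,\Lambda^a}\Big\rfloor .$$
For small $\varepsilon_0$ we have $\alpha\le1$ and $\Gamma\Lambda\le1$. Since $a\ge2$, we may also assume $N\ge4^{b\ell+1}B/\varepsilon$.

*The instance.* To draw a tag, choose $i\in[\ell]$ uniformly and a sign $o$ with mean $\alpha h_i(u)$. The tag is the basis vector of $\mathbb R^{2\ell}$ indexed by $(i,o)$. For $u\ne u'$,
$$\tfrac14\|\eta-\eta'\|^2=\alpha^2f_h/(2\ell)\in[\Lambda^2/\Gamma,\ \Lambda^2].$$

Let $M^*$ be diagonal, with entry $N\Lambda^a/(2(1-\delta))$ on each secret coordinate and zero elsewhere. Then $\|M^*\|_F\le B$. For $u\ne u'$ we have $d_{M^*}\in[\Lambda^a,\Gamma\Lambda^a]$, and both distances vanish for $u=u'$. So (A3) holds. There are only $2^r$ points up to $\rho$-distance zero, so (A2) holds.

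*From a metric to a test.* Let $Y$ be the first judgment in (1). Its mean $\bar Y$ is the same under all the laws, and $\bar Y\ge(1-2^{-k})\Lambda^2/\Gamma\ge\Lambda^2/2$.

If $M$ is accurate, then the events $\rho_M\le\varepsilon$ and $u=u'$ agree outside a set of probability $\beta$. Put
$$\phi=\tfrac12\,\mathbf 1[\rho_M\le\varepsilon]\,(\bar Y-Y). \tag{9}$$
Then $\mathbb E_0\phi=0$, whereas
$$\mathbb E_\sigma\phi\ge\tfrac12\big[(2^{-k}-\beta)\Lambda^2/2-\beta\Lambda^2\big]\ge2^{-k-3}\Lambda^2=:\tau_1 .$$

*From a predictor to a test.* Project $f$ onto the unit ball, which does not increase its error. Put $\phi=\frac14\|f(x)-t_1\|^2$. Then
$$4\mathbb E_0\phi\ge1-\|\mathbb E\eta\|^2,\qquad 4\mathbb E_\sigma\phi\le\varepsilon^2+1-\mathbb E\|\eta\|^2 .$$
Since $\mathbb E\|\eta\|^2-\|\mathbb E\eta\|^2=2\bar Y\ge\Lambda^2$, the gap is again at least $\tau_1$.

For small $\varepsilon_0$ we have $1/\tau_1^2\le\varepsilon^{-5}\le(B/\varepsilon)^g$. Lemma 5 then gives $Q/\tau^2\ge(\frac83-1)(B/\varepsilon)^g\ge(B/\varepsilon)^{cr}$. □

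### 4.3 The Independence of the Two Images

Tags give a judgment on any two images, so they supply independent pairs. Theorem 1 uses this to sample from products of cells. If pairs come from an arbitrary joint law, even rank one is hard for SQ algorithms.

**Theorem 4.** *Let $a=2$, $D>1$ and $\varepsilon=1/(4D)$. Allow an arbitrary law on pairs, with one judgment per pair, and measure accuracy under that law. There is $c>0$ such that the following holds for every large $k$, every $b$ and every $B\ge B_0(D,k,b)$. With $\beta=2^{-k-3}$, finding an $(\varepsilon,\beta)$-accurate matrix with probability $2/3$ requires $b$-wise SQ complexity $B^{c\log(1/\beta)}$. This holds for instances satisfying (A1) and (A2) with $\operatorname{rank}M^*=1$ and $r=2$.*

**Proof.** Take $N=\lfloor B\rfloor$. Pair each random image with the fixed image $x_*$ whose signs are all positive, which corresponds to $u'=0$. Let $Y=(1-h_i(u))/2$ for a uniform $i$. Its conditional mean is $f_h$.

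Let $v$ be the indicator vector of the secret coordinates, and put
$$M^*=\frac{\Gamma N}{2(1-\delta)\ell}\,vv^\top .$$
Then $\|M^*\|_F\le B$ and $\rho(x,x_*)^2=2\Gamma f_z^2/(1-\delta)$.

Set $\Lambda^2=(1+\delta)/2$. For $u\ne0$ we have $\rho^2\in[\Lambda^2,\Gamma^2\Lambda^2]$ and $f_h\in[\Lambda^2/\Gamma,\Lambda^2]$. Both vanish for $u=0$. On pairs that are never sampled, define the mean judgment to be $\rho^2$. Under $\rho$, all images lie in a line segment of length at most $1$. So (A1) holds, as $\Gamma^3\le D^2$, and (A2) holds with $r=2$.

Since $\Lambda/D>2\varepsilon$, an accurate matrix again makes the test (9) have gap at least $2^{-k-3}\Lambda^2$. For large $B$, Lemma 5 gives $Q/\tau^2\ge B^{g/2}$. □

## 5. RELATED WORK

### 5.1 Distance Metric Learning

The tagging problem and the pairing of a hinge term with a Laplacian term are taken from [20]. Verma and Branson [19] study the sample complexity of Mahalanobis learning. Jain, Mason and Nowak [14] recover a metric from triplets with a known link. Alishahi, Little and Phillips [1] recover it from pairs with a known noise family. Ihara et al. [13] approximately minimize the number of violated constraints in fixed ambient dimension.

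An unknown monotone Lipschitz link can be handled by the Isotron of Kalai and Sastry [15], applied to the features $(x-x')(x-x')^\top$. These link-based methods need neither (A2) nor independent pairs, but they require one link for all pairs. We know of no earlier polynomial-time guarantee under pair-dependent distortion.

### 5.2 Index Models and Distance Denoising

When $M^*$ has low rank, (A3) describes a multi-index model with an injective link that need not be monotone or differentiable. Efficient algorithms are known for broad families of links under Gaussian [4] or log-concave [6] inputs. Structure-adaptive regression [11] and its manifold extension [21] also refine neighborhoods over successive scales, under regularity assumptions on the design and the link. Our result requires injectivity and repeated tags instead.

Recovering latent distances by finding small clusters and averaging between them appears in [8, 12]. There, each point takes part in many independently noisy comparisons. Here each image is seen once, so clusters must be learned as functions of the features.

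### 5.3 Techniques

Trim adapts polynomial filtering from robust learning [7], using the judgments to bound the mass removed. Covering a distribution by repeatedly removing a solved region is as in [5]. Program (5) is related to the hinge-loss approach to reliable learning [16], and the use of repeated labels to estimate nonlinear statistics is studied in [9]. Lemma 5 follows the Fourier method for SQ bounds [3].

## 6. CONCLUSIONS

Under bounded distortion and bounded intrinsic dimension, two conditionally independent tags per image suffice to learn a Mahalanobis metric for nearest neighbor tagging in polynomial time. Order $r$ tags make the training time polynomial in the norm and the database size, with an exponent independent of $r$. Statistical query algorithms cannot achieve such an exponent with a small constant times $r$ tags.

We have not optimized the constants, and we make no claim of practical efficiency. The case of one tag per image remains open when $\|\eta\|$ is not constant.

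## Appendix: Proof of Lemma 5

Let $s_{i,j}$ denote the signs of an image. The density of one example with respect to the null law is
$$2^\ell\Pr\big[z(u)=(s_{i,\sigma_i})_i\mid\text{label}\big]=\sum_{T\subseteq[\ell]}c_T\,\chi_{T,\sigma},$$
where
$$c_T=\mathbb E\Big[\prod_{i\in T}z_i(u)\ \Big|\ \text{label}\Big],\qquad \chi_{T,\sigma}=\prod_{i\in T}s_{i,\sigma_i}.$$
We have $c_\emptyset=1$ and $|c_T|\le1$. The $2g$-wise independence of the code gives $c_T=0$ for $1\le|T|\le g$.

Fix $\phi$ with $|\phi|\le1$, and multiply the densities of the $b$ examples. Then $\mathbb E_\sigma\phi-\mathbb E_0\phi$ is a sum of at most $2^{b\ell}$ terms of the form
$$A_\sigma=\mathbb E_0\Big[\phi\prod_{j\le b}c_{T_j}^{(j)}\prod_{j\le b}\chi_{T_j,\sigma}^{(j)}\Big],$$
where the superscript indicates the example and $U=\bigcup_jT_j$ has more than $g$ elements.

Each $A_\sigma$ depends only on the restriction of $\sigma$ to $U$. Distinct restrictions give distinct characters $\prod_j\chi^{(j)}_{T_j,\sigma}$, and these are orthonormal under the null law. By Bessel's inequality, the average of $A_\sigma^2$ over $\sigma$ is at most $N^{-|U|}\le N^{-g}$. Minkowski's inequality now gives
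$$\operatorname{avg}_\sigma\,(\mathbb E_\sigma\phi-\mathbb E_0\phi)^2\le4^{b\ell}N^{-g}. \tag{10}$$

Let the oracle return the null expectation whenever that is a valid answer. Fix the algorithm's random choices, and consider the run in which every answer is null. Its queries and its output do not depend on $\sigma$.

Success on $\sigma$ requires that one of these queries deviates from its null value by more than $\tau$, or that this output deviates by at least $\tau_1$. By (10) and Markov's inequality, this occurs for a fraction at most $(Q/\tau^2+1/\tau_1^2)\,4^{b\ell}N^{-g}$ of secrets. Averaging over the random choices proves the lemma. □
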